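# A Counting Proof of the 73/60 Bound for Steiner Trees in Uniformly Quasi-Bipartite Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gröpl, Hougardy, Nierhoff and Prömel showed that a greedy algorithm for the Steiner tree problem has performance ratio 73/60 in uniformly quasi-bipartite graphs. Their proof uses a matroid-style exchange argument. A later proof by Chakrabarty, Könemann and Pritchard uses dual fitting. We give a short proof that needs neither. We derive one sorted list of numbers from an optimal tree and show by counting that, when $m$ connections are missing, the algorithm pays at most the $m$-th largest number per connection. Summing the list gives the theorem. For the same class of graphs, the argument also recovers the known bound relative to the partition relaxation.

**Keywords:** Steiner trees, greedy algorithms, performance ratio, counting arguments.

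## 1 Introduction

Let $G=(V,E)$ be a connected graph with nonnegative edge lengths, and let $R\subseteq V$ be a nonempty set of *terminals*. The Steiner tree problem asks for a connected subgraph of minimum length that contains $R$.

For many years the best performance ratio for this problem was $\ln 4+\varepsilon$, due to Byrka, Grandoni, Rothvoß and Sanità [1]. Two recent preprints improve on it [8, 10], the second reaching 1.288. Approximation within a factor below $96/95$ is NP-hard [3].

An instance is *quasi-bipartite* if no two non-terminals are adjacent. It is *uniformly quasi-bipartite* if, in addition, any two edges at the same non-terminal are equally long. Gröpl, Hougardy, Nierhoff and Prömel [7] proved that their algorithm `Greedy-MSS` has performance ratio $73/60$ on uniformly quasi-bipartite instances. This note gives a simpler proof of that theorem, for the same algorithm, with arbitrary nonnegative lengths and arbitrary tie-breaking.

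We know of two earlier proofs. The original one [7] transforms an optimal hypertree by a sequence of exchanges. This produces a bijection between two auxiliary spanning trees, along which the cost of the algorithm is charged. Chakrabarty, Könemann and Pritchard [2] avoid the exchanges by dual fitting. They use the monotonicity of the greedy ratios to define a dual solution of the partition relaxation, compute its value, and show that it is feasible after scaling. Both proofs follow each full component through the whole run of the algorithm and estimate the charge that it accumulates.

Our proof inspects one iteration at a time and bounds its cost by a block of a list that is fixed in advance. There is no record of which part of the optimum pays for which iteration. The exchanges, the dual solution and the monotonicity of the ratios all become unnecessary.

For the larger class of quasi-bipartite instances, the ratio $73/60+\varepsilon$ is achieved in [1], and an integrality gap of at most $73/60$ is proved in [6]. These results concern other algorithms, which round solutions of linear programs, and they give no bound for `Greedy-MSS`.

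## 2 Algorithm `Greedy-MSS`

A *full component* is a subtree of $G$ with at least one edge whose leaves are terminals and whose inner vertices are non-terminals. Let $FC$ be the set of full components. For $s\in FC$ we write $|s|$ for its length and $\#s$ for its number of terminals, and we put $w(s):=|s|/\#s$.

In a uniformly quasi-bipartite instance, $s$ is either an edge between two terminals or a star around a non-terminal with all edges of length $w(s)$. Taking the edge itself or a substar, we see that for $j\geqslant1$:

$$\text{any } j+1 \text{ terminals of } s \text{ are the terminals of a full component of length } (j+1)\,w(s). \tag{1}$$

We regard a full component as a hyperedge on its terminals. (It makes no difference if only a shortest one is kept for each terminal set, as the algorithm never selects a longer one.) Some optimal solution is a tree all of whose leaves are terminals. Splitting it at the terminals gives a set $OPT\subseteq FC$ which connects $R$ and whose total length $|OPT|$ is the optimum.

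The algorithm selects full components $t_1,t_2,\dots$ one after another. We call the connected components of the hypergraph $(R,\{t_1,\dots,t_i\})$ the *classes* at time $i$. Let

- $m_i$ be the number of classes at time $i$, minus one;
- $c_i(t)$ be the number of these classes that $t$ meets, minus one.

Thus $m_i$ connections are missing, and $t$ would supply $c_i(t)$ of them. If $c_i(t)>0$, the *ratio* of $t$ is $f_i(t):=|t|/c_i(t)$.

```
i ← 0
While m_i > 0:
      Among all t ∈ FC with c_i(t) > 0,
         let t_{i+1} be one of least ratio f_i(t)
      i ← i + 1
p ← i
Output t_1, ..., t_p
```

Figure 1: Algorithm `Greedy-MSS` of [7].

As long as $m_i>0$, some member of $OPT$ meets two classes, so a selection is possible. We have $m_{i+1}=m_i-c_i(t_{i+1})$ and $m_p=0$. The union of $t_1,\dots,t_p$ connects $R$ and has length at most $|ALG|:=|t_1|+\dots+|t_p|$.

## 3 Performance Analysis

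Several ingredients of the proof are known. The comparison with substars and the numerical bound (4) come from [7]. Inequality (3) is a constraint of the partition relaxation [9] used in [2], and its submodular form underlies Wolsey's analysis of greedy covering [12]. The textbook analysis of greedy set cover bounds each price in terms of the amount of work that remains [11, Chapter 2], and harmonic charges for the individual sets appear in [4]. Termwise comparison of sorted lists is familiar from the greedy algorithm for matroids [5]. Our contribution is to pool the substar ratios of all optimal components in one sorted list, after which a single count suffices.

**Theorem 3.1** (Gröpl, Hougardy, Nierhoff, Prömel [7])
*On every uniformly quasi-bipartite instance, every run of* `Greedy-MSS` *satisfies* $|ALG|\leqslant\frac{73}{60}\,|OPT|$.

*Proof.* Write down the numbers

$$\Bigl(1+\frac1j\Bigr)\,w(s)\qquad\text{for } s\in OPT \text{ and } j=1,\dots,\#s-1,$$

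and sort them, keeping repetitions, into a list $q_1\geqslant q_2\geqslant\cdots$. We claim that for each $i<p$ at least $m_i$ entries are greater than or equal to $f_i(t_{i+1})$, that is,

$$f_i(t_{i+1})\leqslant q_{m_i}. \tag{2}$$

Indeed, if $s\in OPT$ and $1\leqslant j\leqslant c_i(s)$, then $s$ has $j+1$ terminals in distinct classes. By (1) they yield a full component of ratio $(1+1/j)\,w(s)$, and by the greedy choice this entry is at least $f_i(t_{i+1})$. The number of such pairs $(s,j)$ is

$$\sum_{s\in OPT}c_i(s)\;\geqslant\; m_i , \tag{3}$$

because adding the members of $OPT$ one by one merges all $m_i+1$ classes, and adding $s$ lowers their number by at most $c_i(s)$. This proves (2).

Since the list is sorted, (2) gives

$$|t_{i+1}|\;=\;(m_i-m_{i+1})\,f_i(t_{i+1})\;\leqslant\; q_{m_{i+1}+1}+\dots+q_{m_i}.$$

Different iterations use disjoint blocks of the list, and all entries are nonnegative. Hence $|ALG|$ is at most the sum of the list.

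To bound this sum, note that for all $k\geqslant2$

$$\sum_{j=1}^{k-1}\Bigl(1+\frac1j\Bigr)\;\leqslant\;\frac{73}{60}\,k . \tag{4}$$

For $k=5$ both sides equal $73/12$. The other cases follow because passing from $k$ to $k+1$ adds $1+1/k$ on the left, which is more than $73/60$ for $k\leqslant4$ and less for $k\geqslant5$. Therefore

$$|ALG|\;\leqslant\sum_{s\in OPT}w(s)\sum_{j=1}^{\#s-1}\Bigl(1+\frac1j\Bigr)\;\leqslant\;\frac{73}{60}\sum_{s\in OPT}w(s)\,\#s\;=\;\frac{73}{60}\,|OPT|. \qquad\square$$

The dual fitting proof also compares the algorithm with fractional solutions. Counting gives this stronger statement as well, because the connectivity of $OPT$ was used only in (3). For a partition $\pi$ of $R$, let $\#\pi$ be its number of parts, and let $c_\pi(s)$ be the number of parts that $s$ meets, minus one.

**Theorem 3.2** (Chakrabarty, Könemann, Pritchard [2])
*Consider a uniformly quasi-bipartite instance and numbers $x_s\geqslant0$, $s\in FC$, such that $\sum_s x_s\,c_\pi(s)\geqslant\#\pi-1$ for every partition $\pi$ of $R$. Then every run of* `Greedy-MSS` *satisfies* $|ALG|\leqslant\frac{73}{60}\sum_s x_s|s|$.

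*Proof.* Increasing $x$ preserves the hypothesis, so by continuity we may assume that $x$ is rational, with common denominator $D$. Form the list as before, with $Dx_s$ copies of each $s\in FC$ in place of $OPT$. Applied to the classes at time $i$, the hypothesis gives (3) with $Dm_i$ on the right. Hence $f_i(t_{i+1})\leqslant q_{Dm_i}$ and

$$D\,|t_{i+1}|\;\leqslant\; q_{Dm_{i+1}+1}+\dots+q_{Dm_i}.$$

So $D\,|ALG|$ is at most the sum of the list, which by (4) is at most $\frac{73}{60}D\sum_s x_s|s|$. $\square$

## 4 Tightness

For completeness we describe the worst-case instance of [7]. On it, the algorithm can pay every entry of our list in full.

**Theorem 4.1** ([7])
*There is a quasi-bipartite instance with unit edge lengths on which* `Greedy-MSS`*, with suitable tie-breaking, returns a tree of length $\frac{73}{60}|OPT|$.*

*Proof.* Take a terminal $r$ and 48 further terminals, arranged in 4 rows and 12 columns. For $j=1,\dots,4$, divide row $j$ into $12/j$ groups of size $j$. For each column and each group, add a non-terminal adjacent to its members and to $r$. The twelve column stars form a Steiner tree of length 60.

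The algorithm may instead select the stars of all groups, taking the rows in the order $j=4,3,2,1$. While row $j$ is being treated, no non-terminal has more than $j$ neighbours outside the class of $r$. Every ratio is therefore at least $1+1/j$, and the star of any unused group in row $j$ attains this value. The resulting tree has length $15+16+18+24=73$. By Theorem 3.1, the optimum is then exactly 60. $\square$

Here the list consists of twelve copies of each of $2,\frac32,\frac43,\frac54$, and (2) holds with equality in every iteration.

## 5 Running Time

The set $FC$ can be exponentially large, but the algorithm need not enumerate it.

**Theorem 5.1**
*On uniformly quasi-bipartite instances,* `Greedy-MSS` *can be implemented in polynomial time.*

*Proof.* Let $v$ be a non-terminal whose edges have length $w$ and whose neighbours meet $d\geqslant2$ classes. A star at $v$ that supplies $j\geqslant 1$ connections has at least $j+1$ edges, and $j\leqslant d-1$. So the least ratio at $v$ is $wd/(d-1)$, attained by taking one neighbour from each of the $d$ classes. It suffices to compare these stars and the edges between terminals in distinct classes. An iteration thus takes $O(\#V+\#E)$ operations, and there are fewer than $\#R$ iterations. $\square$

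A more careful implementation runs in time $O(\#V\,\#R)$ [7].

## 6 Concluding Remarks

The structure of the graph enters the proof of Theorem 3.1 only through (1). In an arbitrary connected hypergraph with nonnegative weights, one can use the entries $|s|/j$ instead, since $f_i(s)\leqslant|s|/j$ whenever $1\leqslant j\leqslant c_i(s)$. If every hyperedge has at most $k$ vertices, the sum of this list is at most $\bigl(1+\frac12+\dots+\frac1{k-1}\bigr)|OPT|$. The same count therefore proves Wolsey's bound [12] for the greedy algorithm on the minimum spanning subhypergraph problem.

## References

[1] J. Byrka, F. Grandoni, T. Rothvoß, L. Sanità, *Steiner tree approximation via iterative randomized rounding*, J. ACM 60 (2013), Article 6.

[2] D. Chakrabarty, J. Könemann, D. Pritchard, *Hypergraphic LP relaxations for Steiner trees*, In: Integer Programming and Combinatorial Optimization, IPCO 2010; full version arXiv:0910.0281.

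[3] M. Chlebík, J. Chlebíková, *The Steiner tree problem on graphs: Inapproximability results*, Theoret. Comput. Sci. 406 (2008), 207–214.

[4] V. Chvátal, *A greedy heuristic for the set-covering problem*, Math. Oper. Res. 4 (1979), 233–235.

[5] D. Gale, *Optimal assignments in an ordered set: An application of matroid theory*, J. Combin. Theory 4 (1968), 176–180.

[6] M.X. Goemans, N. Olver, T. Rothvoß, R. Zenklusen, *Matroids and integrality gaps for hypergraphic Steiner tree relaxations*, In: Symposium on Theory of Computing, STOC 2012; arXiv:1111.7280.

[7] C. Gröpl, S. Hougardy, T. Nierhoff, H.J. Prömel, *Steiner trees in uniformly quasi-bipartite graphs*, Inform. Process. Lett. 83 (2002), 195–200.

[8] I. Hajiaghayi, M. Hajiaghayi, *From Steiner forest to Steiner tree: Breaking the ln 4 barrier*, preprint, arXiv:2612.21415, 2026.

[9] J. Könemann, D. Pritchard, K. Tan, *A partition-based relaxation for Steiner trees*, Math. Program. 127 (2011), 345–370; arXiv:0712.3568.

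[10] A. Li, J. Zeng, I. Zhang, S. Zhang, *An improved Steiner tree approximation algorithm*, preprint, arXiv:2612.27841, 2026.

[11] V.V. Vazirani, *Approximation Algorithms*, Springer, 2001.

[12] L.A. Wolsey, *An analysis of the greedy algorithm for the submodular set covering problem*, Combinatorica 2 (1982), 385–393.
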